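\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\allowdisplaybreaks

\begin{document}
\title{Convergence of FedVQCS via \\ a Single Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the convergence theorem of Oh, Jeon, Chen, and Saad for federated learning via vector quantized compressed sensing (FedVQCS). The original proof estimates the reconstruction error separately in the first-order and second-order terms of the descent inequality, and then absorbs the excess through a small learning rate. These steps are replaced here by one completed square, centered at the stochastic gradient. The reconstruction error then appears only through its squared norm, and the sampling variance cancels to leading order. The resulting bound holds for every learning rate below the inverse smoothness constant. At the original learning rate, it gives the original theorem with the constants $24$, $1$, and $1/18$ reduced to $12$, $1/5$, and $1/30$.
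\end{abstract}

\section{Introduction}
In federated learning (FL), wireless devices train a shared model by sending updates to a parameter server (PS). When the links are slow, the updates must be compressed. In the FedVQCS framework of Oh, Jeon, Chen, and Saad \cite{FedVQCS}, each device sparsifies its update, projects it to a lower dimension, and applies a vector quantizer. The PS then estimates the aggregate by sparse recovery. Three errors therefore affect training: the sampling noise of the mini-batches, a sparsification residual that is fed back in the next round, and a reconstruction error that is never fed back.

The main theoretical guarantee for FedVQCS \cite[Theorem~3]{FedVQCS} accounts for all three. For a smooth non-convex loss, it bounds the mean squared gradient over $T$ rounds by $\mathcal{O}(1/\sqrt{T})$, with explicit constants and with only an $\mathcal{O}(1/T)$ contribution from sparsification. That theorem is the subject of this paper. The other two theorems of \cite{FedVQCS} concern the design of the compressor and are not needed for it.

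\subsection{Prior Works}
Residuals that are fed back are usually analyzed through a virtual sequence of iterates. This device comes from perturbed iterate analysis \cite{Mania} and was developed for error feedback in \cite{Memory,EF,EFframework}. It is used in \cite{FedVQCS}, and we use it unchanged. The non-convex descent estimate in \cite[Lemma~9]{EFframework} covers sampling noise and residuals, but not a biased error that is left uncompensated.

Biased gradients without residuals are treated by Ajalloeian and Stich \cite{Biased}, who split the gradient error into a bias and a zero-mean noise and impose a condition on each. Recent analyses of perturbed stochastic gradient descent (SGD), such as \cite{Kong,Ruan}, control the perturbation through Young's inequality, as \cite{FedVQCS} does.

The closest antecedent of our key inequality is due to Li, Bao, Zhang, and Richt\'arik \cite[Lemma~2]{PAGE}. They rewrite the descent inequality for an arbitrary direction by expanding around the true gradient, and they retain a negative multiple of the squared step length. We borrow the idea of retaining this term but change the center of the expansion. We know of no proof of the full theorem other than the one in \cite[Appendix~C]{FedVQCS}.

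\subsection{Contributions}
Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~3]{FedVQCS} under its original assumptions. Beyond the virtual sequence and smoothness, the argument consists of one completed square and the bias--variance identity. No result of \cite{FedVQCS} is used.
\item The same argument improves all three constants. It also shows that the admissible range of learning rates does not depend on the reconstruction accuracy.
\end{itemize}

Sec.~\ref{Sec:System} describes the iteration and the obstacle in its analysis. Sec.~\ref{Sec:Analysis} proves the key inequality, states the theorem, and compares the proof with earlier arguments. Sec.~\ref{Sec:Conclusion} concludes, and the Appendix deduces the theorem from the inequality.

\section{System Model}\label{Sec:System}
There are $K$ devices with local losses $F_k:\mathbb{R}^{\bar N}\to\mathbb{R}$ and aggregation weights $\rho_k\geq 0$ that sum to one. The global loss is $F=\sum_k\rho_kF_k$.\footnote{The theorem in \cite{FedVQCS} takes $\rho_k=1/K$. Its proof likewise identifies $\nabla F$ with $\frac1K\sum_k\nabla F_k$ and starts from zero residuals.} The coordinates are partitioned into $B$ blocks, and a superscript $b$ selects the $b$-th block of a vector.

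\subsection{The FedVQCS Iteration}
As in \cite[Theorem~3]{FedVQCS}, each round has one local iteration, and the PS runs SGD with a constant learning rate $\eta$ from a fixed point $\bw^{(1)}$.

\subsubsection{Compression at the devices}
In round $t$, device $k$ computes a stochastic gradient $\bg_k^{(t)}$ at $\bw^{(t)}$ from a fresh mini-batch. It adds its stored residual, sparsifies each block to obtain $\tilde\bg_k^{(t)}$, and stores what was dropped:
\begin{align*}
\bD_k^{(t)}=\bg_k^{(t)}+\bD_k^{(t-1)}-\tilde\bg_k^{(t)},\qquad \bD_k^{(0)}=\boldsymbol{0}.
\end{align*}
It then transmits a quantized projection of $\tilde\bg_k^{(t)}$.

\subsubsection{Reconstruction at the PS}
Write $\bg^{(t)}$, $\tilde\bg^{(t)}$, and $\bD^{(t)}$ for the $\rho_k$-weighted averages over the devices. The PS forms an estimate $\hat\bg^{(t)}$ of $\tilde\bg^{(t)}$ and sets $\bw^{(t+1)}=\bw^{(t)}-\eta\hat\bg^{(t)}$. In terms of the reconstruction error $\be^{(t)}=\tilde\bg^{(t)}-\hat\bg^{(t)}$, this reads
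\begin{align*}
\bw^{(t+1)}=\bw^{(t)}-\eta\big(\bg^{(t)}+\bD^{(t-1)}-\bD^{(t)}-\be^{(t)}\big).
\end{align*}
Hence the virtual iterates $\bx^{(t)}=\bw^{(t)}-\eta\bD^{(t-1)}$ satisfy
\begin{align}\label{eq:virtual}
\bx^{(t+1)}=\bx^{(t)}-\eta\big(\bg^{(t)}-\be^{(t)}\big),\qquad \bx^{(1)}=\bw^{(1)}.
\end{align}

\subsection{Key Challenge in the Analysis}
The error $\be^{(t)}$ is produced from the same mini-batches as $\bg^{(t)}$. It may therefore be both biased and correlated with the sampling noise. When $F$ is expanded along \eqref{eq:virtual}, the bias affects the first-order term and the correlation affects the second-order term. We deal with both at once by eliminating every inner product involving $\be^{(t)}$ before taking expectations.

\section{Convergence Analysis of FedVQCS}\label{Sec:Analysis}

\subsection{Assumptions}
The hypotheses are those of \cite{FedVQCS}. We write $\E_t$ for expectation conditional on the history before round $t$, which determines $\bw^{(t)}$ and $\bx^{(t)}$.

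\vspace{1mm}
{\bf Assumption 1:} The gradient $\nabla F$ is $\beta$-Lipschitz, and $F\geq F^\star$ for a constant $F^\star$.

{\bf Assumption 2:} For all $k$ and $t$, we have $\E_t[\bg_k^{(t)}]=\nabla F_k(\bw^{(t)})$ and $\E_t\|\bg_k^{(t)}-\nabla F_k(\bw^{(t)})\|^2\leq\epsilon$.

{\bf Assumption 3:} There are constants $\zeta_b\geq0$ and $0\leq\delta_b<1$ such that, for all $k$, $t$, and $b$,
\begin{align*}
\E\|\bD_k^{(t,b)}\|^2&\leq\zeta_b/B,\\
\E\|\be^{(t,b)}\|^2&\leq\delta_b\,\E\|\nabla F^{(b)}(\bw^{(t)})\|^2.
\end{align*}

Assumption~3 is stated in total expectation, so it also covers the conditional form of these bounds. Put $\delta=\max_b\delta_b$, $\zeta=\max_b\zeta_b$, and
\begin{align*}
G_t=\E\|\nabla F(\bw^{(t)})\|^2,\quad
V_t=\E\|\bg^{(t)}-\nabla F(\bw^{(t)})\|^2.
\end{align*}
Averaging over devices gives $\E_t[\bg^{(t)}]=\nabla F(\bw^{(t)})$. Convexity of $\|\cdot\|^2$ and summation over blocks give
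\begin{align}\label{eq:moments}
V_t\leq\epsilon,\qquad \E\|\bD^{(t)}\|^2\leq\zeta,\qquad \E\|\be^{(t)}\|^2\leq\delta G_t.
\end{align}
We also use the standard quadratic upper bound for a function with $\beta$-Lipschitz gradient \cite[Lemma~1.2.3]{Nesterov}: for all $\bx$ and $\bu$,
\begin{align}\label{eq:smooth}
F(\bx-\eta\bu)\leq F(\bx)-\eta\nabla F(\bx)^{\sf T}\bu+\frac{\beta\eta^2}{2}\|\bu\|^2.
\end{align}

\subsection{A Deterministic Descent Inequality}
\begin{lem}\label{lem:square}
Suppose that $\nabla F$ is $\beta$-Lipschitz and $h=\beta\eta\in(0,1)$. For all vectors $\bx$, $\bg$, and $\be$,
\begin{align}\label{eq:square}
&\frac{2}{\eta}\big[F(\bx-\eta(\bg-\be))-F(\bx)\big]\nonumber\\
&\qquad\leq\|\be\|^2-\|\bg\|^2+\frac{\|\bg-\nabla F(\bx)\|^2}{1-h}.
\end{align}
\end{lem}
\begin{IEEEproof}
Let $\bu=\bg-\be$ and $\bv=\bg-\nabla F(\bx)$. By \eqref{eq:smooth}, the left side is at most
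\begin{align*}
&2(\bv-\bg)^{\sf T}\bu+h\|\bu\|^2\\
&\qquad=\|\bg-\bu\|^2-\|\bg\|^2+2\bv^{\sf T}\bu-(1-h)\|\bu\|^2.
\end{align*}
Here $\bg-\bu=\be$, and the last two terms sum to at most $\|\bv\|^2/(1-h)$ because $\|\bv-(1-h)\bu\|^2\geq0$.
\end{IEEEproof}
\vspace{1mm}

When $\bg$ is random, its variance enters the right side of \eqref{eq:square} twice, with coefficients $-1$ and $1/(1-h)$. Only the multiple $h/(1-h)$ remains, whatever the dependence between $\bg$ and $\be$.

\subsection{Convergence Rate}
\begin{thm}\label{Thm:Convergence}
Let Assumptions 1--3 hold, and put $D=F(\bw^{(1)})-F^\star$. For every $T\geq1$ and every learning rate with $h=\beta\eta\in(0,1)$,
\begin{align}\label{eq:general}
\frac1T\sum_{t=1}^TG_t\leq\frac{1}{1-\delta}\bigg[\frac{2D}{\eta T}+\frac{h\epsilon+h^2\zeta}{1-h}\bigg].
\end{align}
In particular, for $\eta=\frac{1-\delta}{6\beta(1+\delta)\sqrt T}$,
\begin{align}\label{eq:special}
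&\E\bigg[\frac1T\sum_{t=1}^T\|\nabla F(\bw^{(t)})\|^2\bigg]\nonumber\\
&\qquad\leq\frac{1}{\sqrt T}\bigg[\frac{12\beta(1+\delta)}{(1-\delta)^2}D+\frac{\epsilon}{5}\bigg]+\frac{\zeta}{30T}.
\end{align}
\end{thm}
\begin{IEEEproof}
The Appendix takes expectations in \eqref{eq:square} and sums over the rounds.
\end{IEEEproof}
\vspace{1mm}

At the same learning rate, \cite[Theorem~3]{FedVQCS} bounds the left side of \eqref{eq:special} by
\begin{align*}
\frac{1}{\sqrt T}\bigg[\frac{24\beta(1+\delta)}{(1-\delta)^2}D+\epsilon\bigg]+\frac{\zeta}{18T}.
\end{align*}
Thus \eqref{eq:special} implies that theorem term by term. Moreover, \eqref{eq:general} lets the PS choose its learning rate without knowing $\delta$. For example, $\eta=1/(2\beta\sqrt T)$ gives the bound $\frac{1}{1-\delta}\big[\frac{4\beta D+\epsilon}{\sqrt T}+\frac{\zeta}{2T}\big]$ for all $T\geq1$.

\vspace{1mm}
{\bf Remark 1 (Comparison with the original proof):}
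Both proofs start from \eqref{eq:virtual}--\eqref{eq:smooth} and end with a telescoping sum. In between, the proof in \cite{FedVQCS} (i) polarizes $\nabla F(\bx^{(t)})^{\sf T}\nabla F(\bw^{(t)})$, (ii) applies Young's inequality to $\nabla F(\bx^{(t)})^{\sf T}\be^{(t)}$, (iii) splits $\|\bg^{(t)}-\be^{(t)}\|^2$ into three terms and uses the reconstruction bound a second time, and (iv) absorbs the resulting multiple of $G_t$ through the learning rate. Its descent coefficient is $1-\delta-3h(1+\delta)$, which is positive only if $h<\frac{1-\delta}{3(1+\delta)}$. Here, Lemma~\ref{lem:square} and the bias--variance identity replace (i)--(iii), and each bound in \eqref{eq:moments} is used once. Step (iv) disappears because the descent coefficient is exactly $1-\delta$.

\vspace{1mm}
{\bf Remark 2 (Comparison with other descent lemmas):}
To adapt \cite{Biased} to this setting, one would split $\be^{(t)}$ into its conditional mean and a fluctuation, bound the variance of two correlated noises, and then incorporate the residual. Applying \cite[Lemma~2]{PAGE} to \eqref{eq:virtual} produces the term $\|\bg^{(t)}-\be^{(t)}-\nabla F(\bx^{(t)})\|^2$, in which the three errors still have to be separated. Centering at $\bg^{(t)}$ avoids these decompositions. The separation in \eqref{eq:square} is also sharp: for $F(\bx)=\frac\beta2\|\bx\|^2$ and any $\bx$ and $\bg$, equality holds at $\be=\bg-(\bg-\nabla F(\bx))/(1-h)$.

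\section{Conclusion}\label{Sec:Conclusion}
We have derived the convergence theorem for FedVQCS from one deterministic inequality, obtained by completing a square around the stochastic gradient. The proof gives smaller constants and covers all learning rates in $(0,1/\beta)$. Like the original, it takes the error bounds in Assumption~3 as hypotheses and treats one local iteration per round. Verifying those bounds for a specific recovery algorithm and allowing several local iterations are natural next questions.

\appendix[Proof of Theorem~\ref{Thm:Convergence}]
All expectations below are finite. Indeed, \eqref{eq:moments} and the Lipschitz continuity of $\nabla F$ make the iterates square-integrable by induction, and $F$ grows at most quadratically.

Since $\E_t[\bg^{(t)}]=\nabla F(\bw^{(t)})$, every square-integrable vector $\ba$ determined before round $t$ satisfies the bias--variance identity
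\begin{align*}
\E\|\bg^{(t)}-\ba\|^2=V_t+\E\|\nabla F(\bw^{(t)})-\ba\|^2.
\end{align*}
For $\ba=\boldsymbol{0}$, the right side equals $V_t+G_t$. For $\ba=\nabla F(\bx^{(t)})$, it is at most $V_t+h^2\zeta$, because $\|\nabla F(\bw^{(t)})-\nabla F(\bx^{(t)})\|\leq h\|\bD^{(t-1)}\|$. Applying Lemma~\ref{lem:square} to \eqref{eq:virtual}, taking expectations, and using \eqref{eq:moments}, we obtain
\begin{align*}
&\frac2\eta\,\E\big[F(\bx^{(t+1)})-F(\bx^{(t)})\big]\\
&\qquad\leq\delta G_t-(V_t+G_t)+\frac{V_t+h^2\zeta}{1-h}\\
&\qquad\leq-(1-\delta)G_t+\frac{h\epsilon+h^2\zeta}{1-h}.
\end{align*}
Summed over $t=1,\ldots,T$, the left side is at least $-2D/\eta$. This proves \eqref{eq:general}.

For $\eta=\frac{1-\delta}{6\beta(1+\delta)\sqrt T}$, we have $h\leq\frac{h}{1-\delta}\leq\frac{1}{6\sqrt T}$ and $\frac{1}{1-h}\leq\frac65$. Substitution into \eqref{eq:general} gives \eqref{eq:special}. \hfill$\blacksquare$

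\end{document}
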